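\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{task}[theorem]{Task}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\mb}{\overline{m}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\br}{\underline{\mathrm{R}}}
\newcommand{\ar}{\widetilde{\mathrm{R}}}
\newcommand{\Tmat}{\mathcal{T}_{\mathrm{mat}}}

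\title{The Cost of Positive Inner Product Search\\ in Exact Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deterministic sparsifier of Song, Xu and Zhang rests on \emph{positive inner product search}: store $x_1,\ldots,x_m\in\R^d$ so that, given any matrix $Q$ with $\sum_i x_i^\top Qx_i>0$, one can report a positive term of the sum. We prove lower bounds for all deterministic solutions that use exact real arithmetic and comparisons. Let $Cd\le m\le d^2$ for a large constant $C$, and let $\omega$ and $\omega(\cdot,\cdot,\cdot)$ be the square and rectangular matrix multiplication exponents.
\begin{itemize}
\item With space $O(md^2/L)$, where $1\le L\le d$, the query time is $\Omega(d^{\omega(1,\log_dL,1)})$, however long the preprocessing takes. This is tight up to $d^{o(1)}$ for every $L$. With any amount of space, the query time is $\Omega(d^2\log(m/d))$. So both terms in the query time $d^2\log(m/d)+d^\omega$ of their linear-space tree are necessary.
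\item Reading $d^2$ vectors and answering $d$ queries takes $\Omega(d^{\omega+1})$ operations in the worst case. This is the exponent of their sparsification algorithm.
\item Two costs can be lowered. The amortized update time drops to $d^{\omega-1+o(1)}$ with query time $d^{\omega+o(1)}$. A randomized structure answers each fixed query with probability $2/3$ in time $O(d^2\log\log d)$.
\end{itemize}
The lower bounds concern the search problem, not sparsification itself. Their core is an adversary that uses Hessians to treat nonlinear tests as linear ones.
\end{abstract}

\section{Introduction}

Each step of the sparsification procedure of Batson, Spielman and Srivastava~\cite{bss12} needs one input vector on which a certain quadratic form is positive, and averaging shows that such a vector exists. Song, Xu and Zhang~\cite{sxz22} made this step into a data structure problem. They solve it with a binary tree whose nodes hold partial sums of the matrices $x_ix_i^\top$. With one vector per leaf, the tree takes space $O(md^2)$ on dense inputs and answers a query in time $O(d^2\log m)$. With $d$ vectors per leaf, the space is linear, but every query ends with a $d\times d$ matrix product. The second tree yields their $O(d^{\omega+1})$ bound for sparsifying $d^2$ vectors to constant accuracy.

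It is natural to expect a better data structure. An answer can be checked in $O(d^2)$ time, a query may have many correct answers, and the product at the leaf is computed only for its diagonal. We show that, for deterministic algorithms in exact arithmetic, neither the product nor the logarithmic descent can be avoided in linear space. More generally, we determine the trade-off between space and query time up to a factor $d^{o(1)}$. We know of no earlier lower bound for this problem beyond the time to read the query.

\subsection{Related Work}

\paragraph{Lower Bounds in Algebraic Models.} Bounds for linear algebra in terms of matrix multiplication go back to~\cite{bs83,bkl91}. Work of Lickteig and B\"urgisser relates testing a value to approximating it; see~\cite{b04}. The closest result to ours is due to Chen~\cite{c26}, who shows that deterministically verifying a real matrix product takes $\Omega(d^\omega)$ steps. These results do not allow free preprocessing. Classical bounds that do allow it count algebraically independent parameters~\cite{w70}, and our logarithmic term is proved in that spirit.

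\paragraph{Finding a Coordinate with Linear Queries.} The papers~\cite{ack20,cs21} study how many linear measurements and rounds are needed to find a nonzero coordinate of a nonnegative vector. Indyk, Price and Woodruff~\cite{ipw11} find a dominant coordinate with $O(\log\log m)$ adaptive randomized measurements. In those models a measurement has unit cost. Here the cost of evaluating it from memory is the main issue, and tests need not be linear.

\paragraph{Deterministic Sparsification.} For graphs with polynomially bounded weight ratio, Li and Vaughn~\cite{lv26} obtain sparsifiers with $\widetilde O(d)$ edges in deterministic time $m^{1+o(1)}+\widetilde O(d^2)$ at constant accuracy. They use expander decompositions rather than a general search structure, so our bounds do not apply to their method.

\section{Limits of Positive Inner Product Search}

\begin{task}[Positive inner product search~\cite{sxz22}]\label{task}
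Preprocess $x_1,\ldots,x_m\in\R^d$. A symmetric matrix $Q$ is a \emph{valid} query if $\sum_ix_i^\top Qx_i>0$. On a valid query, return an index $i$ with $x_i^\top Qx_i>0$.
\end{task}

\subsection{Our Results}

By \emph{exact arithmetic} we mean that real numbers are handled with $+,-,\times,\div$ and sign tests at unit cost, and that space is the number of stored reals. Put
\[
\mb:=\min\{m,d^2\},\qquad \mu(d,L):=d^{\,\omega(1,\log_dL,1)}.
\]
Up to a factor $d^{o(1)}$, $\mu(d,L)$ is the cost of multiplying a $d\times L$ matrix by an $L\times d$ matrix. In particular $\mu(d,d)=d^\omega$. The two lower bounds below assume that $d$ and $m/d$ exceed an absolute constant. They hold even for \emph{isotropic} datasets, those with $\sum_ix_ix_i^\top=I$, which is the normalization used in sparsification.

\begin{theorem}[Informal version of Theorem~\ref{thm:static}]\label{thm:static_intro}
In exact arithmetic, a deterministic data structure for Task~\ref{task} with space $S\ge \mb d$ and arbitrary preprocessing has query time
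\[
\Omega\big(d^2\log(\mb/d)+\mu(d,\lceil \mb d^2/S\rceil)\big).
\]
\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:online}]\label{thm:online_intro}
Let $q\le\mb$ exceed an absolute constant. In exact arithmetic, a deterministic algorithm that reads the dataset and then answers $q$ queries takes $\Omega(q\cdot\mu(d,\lceil\mb/q\rceil))$ operations in the worst case, whatever its space.
\end{theorem}

Changing the leaf size in the tree of~\cite{sxz22}, after a Carath\'eodory reduction, matches Theorem~\ref{thm:static_intro} up to $d^{o(1)}$. The same tree matches Theorem~\ref{thm:online_intro} up to $d^{o(1)}$ when $m\le d^2$. See Theorem~\ref{thm:upper} and Table~\ref{tab}. The first term of Theorem~\ref{thm:static_intro} does require determinism.

\begin{theorem}[Informal version of Theorem~\ref{thm:rand}]\label{thm:rand_intro}
In exact arithmetic, there is a randomized data structure with space $O(\mb d^2)$ that answers each fixed valid query with probability at least $2/3$ in time $O(d^2\log\log d)$.
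\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
{\bf Quantity} & {\bf \cite{sxz22}} & {\bf Lower bound} & {\bf New upper bound}\\ \hline\hline
Query, with space $O(md)$ & $d^2\log(m/d)+d^\omega$ & $d^2\log(m/d)+d^\omega$ & \\ \hline
Query, with any space & $d^2\log m$ & $d^2\log m$ & $d^2\log\log d$ (randomized)\\ \hline
Initialization$^*$ & $md^{\omega-1}$ & $md^{\omega-1-o(1)}$ & \\ \hline
Amortized update$^*$ & $d^2\log(m/d)$ & $d^{\omega-1-o(1)}$ & $d^{\omega-1+o(1)}$\\ \hline
Total for $d$ queries, $m=d^2$ & $d^{\omega+1}$ & $d^{\omega+1}$ & \\ \hline
\end{tabular}
\caption{Bounds for $m=\lfloor d^\kappa\rfloor$ with $1<\kappa\le2$ fixed. Lower bounds are for deterministic exact arithmetic. Rows marked $*$ assume query time at most $d^{\omega+o(1)}$. In the second column, $d^\omega$ stands for the cost of one square product.}\label{tab}
\end{table}

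\subsection{Previous Techniques}

\paragraph{\cite{c26}} Chen adds the squares of the equality tests on an accepting path, differentiates with the Baur--Strassen theorem, and reads a border rank bound from second-order Taylor coefficients. We use these three ingredients too. They do not suffice here, for two reasons. First, they bound the cost of a certificate, and Task~\ref{task} has certificates of cost $O(d^2)$. Second, any single matrix that a query needs could have been stored in advance.

\paragraph{Counting Memory Accesses.} The linear-space tree reads only $O(d^2\log m)$ stored numbers per query. No argument that counts accesses alone can prove a larger bound.

\subsection{Our Techniques}

\paragraph{Making Nonlinear Tests Linear.} Write $y_i=x_i^\top Qx_i$. When $y$ is very small, each test becomes a homogeneous polynomial in $y$. Add the squares of these polynomials along a path and take the Hessian at a generic point. Moving $y$ along the kernel of the Hessian changes no test, so the image of the Hessian plays the role of the measurements made so far. An adversary then forces these images to contain vectors with supports of every dyadic size, all along one path.

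\paragraph{Decoding Gram Matrices.} For a vector $c$ in one of these images, we recover $\sum_ic_ix_ix_i^\top$ in the limit from the memory and $2m$ extra numbers, at a constant times the cost of one query. A single path yields $\Omega(\log(m/d))$ essentially independent such matrices, which gives the logarithmic term.

\paragraph{Exhausting the Memory.} Repeating the adversary gives $B=\Theta(m/L)$ matrices, each involving at least $L$ new vectors. Their second derivatives with respect to the dataset degenerate to $B$ independent matrix products. The memory accounts for at most $S$ of their $\Theta(Bd^2)$ output dimensions. If this is a small fraction, a direct sum of $\Omega(B)$ products remains, and the queries must pay for it.

\paragraph{Discussions.} By Theorem~\ref{thm:online_intro}, substituting another deterministic exact-arithmetic solution of Task~\ref{task}, with its worst-case guarantee, cannot lower the exponent $\omega+1$ of~\cite{sxz22}. However, our hard datasets are dense. Our hard queries have tiny trace compared with their norm, and they are not the barrier matrices of~\cite{bss12}. We claim nothing about algorithms that exploit sparsity, a margin, bounded precision or the form of the barriers.

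No proof uses the value of $\omega$. A recent preprint gives $\omega\le9/4$~\cite{o26}, and~\cite{c26} reports an announced matching lower bound. If $\omega=9/4$, our linear-space query bound is $\Omega(d^{9/4})$ and our bound for $d$ queries on $d^2$ vectors is $\Omega(d^{13/4})$.

\paragraph{Roadmap.} Section~\ref{sec:prelim} fixes the model and collects known facts. Section~\ref{sec:adv} constructs the adversary, and Section~\ref{sec:decode} turns its path into Gram matrices. Section~\ref{sec:sum} extracts a direct sum of matrix products from them. Section~\ref{sec:main} proves the lower bounds and Section~\ref{sec:upper} the upper bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

A dataset is a matrix $X\in\R^{m\times d}$ with rows $x_i^\top$. Let $\Sym$ be the space of symmetric $d\times d$ matrices with the trace inner product, and let $D:=\dim\Sym=d(d+1)/2$. Put $\val_X(Q):=(x_i^\top Qx_i)_{i\in[m]}$. For a vector-valued function $c$ of $X$, put
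\[
N_c(X):=\sum_{i=1}^m c_i(X)\,x_ix_i^\top .
\]
We write $\Tmat(d,L,d)$ for the cost of a matrix product with these three dimensions, in any order.

For $d<m\le D$, the isotropic datasets form a connected real analytic manifold $\cV$. Let $\cV^*$ be the open subset where the matrices $x_ix_i^\top$ are linearly independent and every $d$ of the $x_i$ span $\R^d$. It is nonempty, since it contains $X(X^\top X)^{-1/2}$ for almost every matrix $X$.

For $X_0\in\cV$, the tangent space $\cU=\{U:X_0^\top U+U^\top X_0=0\}$ has codimension $D$ in $\R^{m\times d}$. We write $u_i^\top$ for the rows of $U$ and use the chart
\begin{equation}\label{eq:chart}
X(U)=(X_0+U)(I+U^\top U)^{-1/2}=X_0+U-\tfrac12X_0U^\top U+O(\|U\|^3),\qquad U\in\cU.
\end{equation}
For an analytic function $f$ of $X$, let $f^{(k)}$ be the degree $k$ part of its Taylor series in $U$. We call $f^{(2)}$ its \emph{quadratic part}. By~\eqref{eq:chart}, the quadratic parts of the entries of $X$ lie in the span $\cG$ of the entries of $U^\top U$, and $\dim\cG\le D$.

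\subsection{Model of Computation}

A \emph{program} is a finite algebraic computation tree. A step applies $+,-,\times$ or $\div$ to inputs, earlier values or arbitrary real constants, or branches three ways on the sign of such a value, or outputs an index and stops. For a path $\pi$, let $|\pi|\ge1$ be its number of steps.

A \emph{query program} takes a memory $M\in\R^S$ and a query $Q\in\Sym$. It is \emph{correct for $(X,M)$} if, on every query valid for $X$, it avoids division by zero and returns a correct index.

\begin{definition}[Data structure]
A deterministic data structure with space $S$ and query time $T$ is a countable family of query programs of depth at most $T$, such that for every dataset $X$ some program in the family is correct for $(X,M)$ for some $M\in\R^S$.
\end{definition}

The program and the memory may depend on $X$ in any way. So pointers and other discrete data are free. The definition also covers randomized preprocessing that, with positive probability, makes a deterministic query procedure correct on all valid queries at once.

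\begin{definition}[Online algorithm]
A deterministic online algorithm first runs a program on $X$, with no output. It then answers each query with a query program, which may depend on all earlier branch outcomes. The memory of that program consists of all values read or computed earlier. The cost is the total number of steps.
\end{definition}

\subsection{Useful Facts}

When we count the \emph{nonscalar} operations of a circuit, linear combinations with constant coefficients are free.

\begin{fact}[\cite{bs83}]\label{fact:bs}
If a polynomial has a division-free circuit with $r$ nonscalar multiplications, then its gradient has one with at most $3r$.
\end{fact}

\begin{fact}[After~\cite{s73}]\label{fact:quad}
Let a circuit with $r$ nonscalar multiplications and divisions be applied to analytic functions, with no divisor vanishing at the base point. Then there are $r$ products of two linear forms which, together with the quadratic parts of the inputs, span a space containing the quadratic parts of all values in the circuit.
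\end{fact}
\begin{proof}
Use induction. We have $(ab)^{(2)}=a^{(0)}b^{(2)}+b^{(0)}a^{(2)}+a^{(1)}b^{(1)}$. For $h=a/b$ we have $b^{(0)}h^{(2)}=a^{(2)}-h^{(0)}b^{(2)}-h^{(1)}b^{(1)}$.
\end{proof}

\begin{fact}[Semialgebraic choice, see~\cite{bcr98}]\label{fact:sa}
Sets defined by first-order formulas over the ordered field $\R$ are semialgebraic. A semialgebraic subset of $\cV$ with empty interior has measure zero. If the projection to $\cV$ of a semialgebraic set $A\subseteq\cV\times\R^S$ has nonempty interior, then $A$ contains the graph of an analytic map on a nonempty open subset of $\cV$.
\end{fact}

Tensors are complex trilinear forms. The \emph{border rank} $\br(t)$ is the least $r$ such that $t$ is a limit of sums of $r$ products of three linear forms. Put $\ar(t):=\lim_k\br(t^{\otimes k})^{1/k}$. We write $\langle a,b,c\rangle$ for the matrix multiplication tensor and $B\odot t$ for the direct sum of $B$ copies of $t$.

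\begin{fact}[See {\cite[Chapter 15]{bcs97}}]\label{fact:tensor}
Tensors of border rank at most $r$ form a Zariski closed set. Linear substitutions do not increase $\br$ or $\ar$. Multiplying one dimension of $\langle a,b,c\rangle$ by a positive integer $k$ multiplies $\ar$ by at most $k$. Moreover, $\ar(\langle d,L,d\rangle)=\mu(d,L)\ge(d^2L)^{\omega/3}$.
\end{fact}

\begin{fact}[\cite{s81}]\label{fact:sch}
If $\br(B\odot t)\le r$, then $\ar(t)\le\lceil r/B\rceil$.
\end{fact}
\begin{proof}
Let $p=\lceil r/B\rceil$. The tensor $B\odot t^{\otimes(k+1)}$ is a limit of linear substitutions into $(pB)\odot t^{\otimes k}$. By induction, $\br(B\odot t^{\otimes k})\le p^kB$.
\end{proof}

\begin{fact}[Borel fixed point theorem~\cite{b91}]\label{fact:borel}
A connected solvable linear algebraic group acting algebraically on a nonempty complex projective variety has a fixed point.
\end{fact}

\section{An Adversary for Polynomial Sign Tests}\label{sec:adv}

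In this section, we set the dataset aside and study the search for a positive coordinate of $y\in\R^m$.
\begin{itemize}
\item Section~\ref{sec:flat} finds directions along which no earlier test changes.
\item Section~\ref{sec:scales} uses them to construct a hard path.
\end{itemize}

\subsection{Flat Directions}\label{sec:flat}

A \emph{sign tree} is a finite ternary tree with a real polynomial $g_v(y)$ at each internal node $v$ and a label in $[m]$ at each leaf. A point $y$ descends according to the signs of the $g_v(y)$. For a node $u$, put
\begin{equation}\label{eq:G}
G_u:=\Big(\sum_{i=1}^m y_i\Big)^2+\sum_{v\prec u}g_v^2,\qquad H_u:=\nabla_y^2G_u,
\end{equation}
where $v\prec u$ means that $v$ is a proper ancestor of $u$. Call $y$ \emph{generic} if no nonzero polynomial among the $g_v$ and the minors of the $H_u$ vanishes at $y$. Generic points form a dense open set. The tree is \emph{correct} if every generic $y$ with positive coordinate sum reaches a leaf whose label $i$ satisfies $y_i>0$.

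Let $\Sigma_u$ be the family of supports of vectors in the image of $H_u(y)$, for generic $y$. This family does not depend on $y$. Indeed, the image vectors supported inside $J$ form a space of dimension $\rank\,H_u(y)-\rank\,H_u(y)_{[m]\setminus J}$, where the subscript selects rows. These ranks are the same at all generic points. A set $J$ is a support exactly when deleting any one of its elements lowers this dimension. Note that $\Sigma_u$ is closed under unions and that siblings have the same family.

The next lemma rests on the classical fact that a gradient map of constant rank has flat fibers~\cite{hn59}.

\begin{lemma}\label{lem:flat}
If $y$ is generic, then the coordinate sum and all $g_v$ with $v\prec u$ are constant on $y+\ker H_u(y)$.
\end{lemma}
\begin{proof}
The map $\nabla G_u$ has constant rank near $y$. By the constant rank theorem, it maps a small neighborhood of $y$ onto a manifold $Y$, and the fiber $\Phi$ through $y$ is a connected manifold. At each $y'\in\Phi$, the tangent space of $\Phi$ is $\ker H_u(y')$, and the image of $H_u(y')$ is the tangent space of $Y$ at $\nabla G_u(y)$.

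The image therefore does not depend on $y'\in\Phi$. Since $H_u$ is symmetric, neither does the kernel. So $\Phi$ is an open subset of $y+\ker H_u(y)$, and the polynomial map $\nabla G_u$ is constant on this whole affine space. There $G_u$ is affine and nonnegative, hence constant. Each polynomial squared in~\eqref{eq:G} is then bounded on this space, hence constant on it.
\end{proof}

\subsection{One Path Meets Every Scale}\label{sec:scales}

\begin{lemma}[Adversary lemma]\label{lem:adv}
Consider a correct sign tree and a set $J_0\subsetneq[m]$. There is a generic $y$ with positive coordinate sum whose path has the following property. For every power of two $L$ with $1\le L\le m-|J_0|$, some node $u$ on the path has a set $J\in\Sigma_u$ with $L\le|J\setminus J_0|<2L$.
\end{lemma}
\begin{proof}
Call $|J\setminus J_0|$ the \emph{size} of $J$. Say that $u$ \emph{hits} $L$ if $\Sigma_u$ has a set of size in $[L,2L)$. Let $J_u(L)$ be the union of $J_0$ and all sets in $\Sigma_u$ of size less than $L$. If $u$ does not hit $L$, then $J_u(L)$ has size less than $L$. This is because the union of two sets in $\Sigma_u$ of size less than $L$ lies in $\Sigma_u$ and has size less than $2L$, hence less than $L$.

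A \emph{witness} for $(u,L)$ is a generic point with positive sum that reaches $u$ and is negative on all coordinates in $J_u(L)$.

\paragraph{Moving a witness.} Suppose that $y$ is a witness for $(u,L)$, that $u$ does not hit $L$, and that $K\subseteq[m]$ has size at most $L$. We claim that some generic point with positive sum reaches $u$ and is negative on $K$.

The set $K'=K\cup J_u(L)$ has size less than $2L$. So any vector in the image of $H_u(y)$ that is supported inside $K'$ is supported inside $J_u(L)$. The projection of $\ker H_u(y)$ to $\R^{K'}$ is the orthogonal complement of the space of these vectors. It therefore contains every vector of $\R^{K'}$ that vanishes on $J_u(L)$. Choose $w\in\ker H_u(y)$ such that $y+w$ is negative on $K'$.

By Lemma~\ref{lem:flat}, the points $y$ and $y+w$ have the same sum and the same values of $g_v$ for $v\prec u$. Each such $g_v$ is identically zero or is nonzero at $y$. So any generic point close enough to $y+w$ proves the claim.

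\paragraph{Building the path.} Start at the root, with the largest admissible $L$. There $\Sigma_u=\{\emptyset,[m]\}$ and $J_u(L)=J_0\ne[m]$, so a witness exists. Given a witness for $(u,L)$, proceed as follows.
\begin{itemize}
\item If $u$ or its children hit $L$, stop if $L=1$, and otherwise replace $L$ by $L/2$. The witness remains a witness because $J_u(L/2)\subseteq J_u(L)$.
\item Otherwise $u$ is not a leaf, since the claim applied to its label would contradict correctness. Apply the claim with $K=J_{u'}(L)$, which is the same for all children $u'$. The resulting point is a witness for $(u',L)$, where $u'$ is the child it enters. Move to that child.
\end{itemize}
The tree is finite, so the process stops. The path of the last witness contains every visited node and a child of every visited internal node. So every admissible $L$ is hit on this path.
\end{proof}

\section{From Query Paths to Gram Matrices}\label{sec:decode}

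In this section, we apply the adversary to a query program. Assume $d<m\le D$. Let $\cO\subseteq\cV^*$ be nonempty and open, let $M:\cO\to\R^S$ be analytic, and fix a query program that is correct for $(X,M(X))$ for all $X\in\cO$.

\begin{definition}\label{def:decode}
Let $\cO'\subseteq\cO$ be open. A map $N:\cO'\to\Sym$ is \emph{decodable along} a path $\pi$ if, for $\eta>0$, there are analytic maps $\theta_\eta:\cO'\to\R^{2m}$ and polynomial maps $\Psi_\eta$ with the following properties.
\begin{itemize}
\item $\Psi_\eta$ is computed with at most $30|\pi|$ nonscalar multiplications, and the only memory entries it uses are those read on $\pi$.
\item $\Psi_\eta(M(X),\theta_\eta(X))$ is a polynomial in $\eta$ with coefficients analytic in $X$, and its constant term is $N(X)$.
\end{itemize}
\end{definition}

In particular, each Taylor coefficient of $\Psi_\eta(M(X),\theta_\eta(X))$ tends to that of $N$ as $\eta\to0$.

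\begin{lemma}[Decoding lemma]\label{lem:decode}
For each $J_0\subsetneq[m]$ there are a nonempty open set $\cO'\subseteq\cO$ and a root-to-leaf path $\pi$ with the following properties.
\begin{itemize}
\item {\bf Part 1.} There are an affine map $\Lambda:\R^m\to\Sym$ and an analytic map $\theta^*:\cO'\to\R^m$ such that, for all $X\in\cO'$, the query $\Lambda(\theta^*(X))$ is valid and follows $\pi$.
\item {\bf Part 2.} For every power of two $L$ with $1\le L\le m-|J_0|$, there is an analytic map $c:\cO'\to\R^m$ with constant support $J$ such that $L\le|J\setminus J_0|<2L$ and $N_c$ is decodable along $\pi$.
\end{itemize}
\end{lemma}
\begin{proof}
Represent each value of the program by a numerator and a denominator, and test the sign of their product. This assigns to each test $v$ a polynomial $f_v(M,Q)$, and valid queries descend according to the signs of these polynomials. The $f_v$ on a path $\pi$ are jointly computed with at most $3|\pi|$ multiplications.

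\paragraph{Coordinates for queries.} Choose $E_1,\ldots,E_m\in\Sym$ such that $\Delta(X):=(x_i^\top E_kx_i)_{i,k}$ is invertible at some point of $\cO$. This is possible because $\cO\subseteq\cV^*$. Shrink $\cO$ so that it is connected and $\Delta$ is invertible on it. For $Z\in\Sym$ and $y\in\R^m$, put
\[
\theta(X,Z,y):=\Delta(X)^{-1}\big(y-\val_X(Z)\big),\qquad Q(X,Z,y):=Z+\sum_{k=1}^m\theta_k(X,Z,y)E_k.
\]
Then $\val_X(Q(X,Z,y))=y$, and isotropy gives $\tr[Q(X,Z,y)]=\sum_iy_i$. For all $R\in\Sym$,
\begin{equation}\label{eq:shift}
Q(X,Z,y)+R=Q\big(X,\,Z+R,\,y+\val_X(R)\big).
\end{equation}

\paragraph{The sign tree.} The function $F_v(X,Z,y):=f_v(M(X),Q(X,Z,y))$ is a polynomial in $y$ with coefficients analytic in $(X,Z)$. Let $g_v(X,Z,y)$ be its lowest homogeneous part in $y$ that is not identically zero, and let $e_v$ be the degree of that part. If $F_v\equiv0$, put $g_v=0$ and $e_v=0$. Define $G_u$ and $H_u$ by~\eqref{eq:G}, now with parameters $(X,Z)$.

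Consider the finitely many $g_v$ and minors of the $H_u$ that are not identically zero. They are analytic on a connected manifold, so their product is not identically zero. Fix $(X_0,Z_0)$ at which all of them remain nonzero polynomials in $y$. The polynomials $g_v(X_0,Z_0,\cdot)$ and the outputs of the program form a sign tree.

Let $y$ be generic for this tree, with positive sum. For all small $\eta>0$, the query $Q(X_0,Z_0,\eta y)$ is valid, and each $F_v(X_0,Z_0,\eta y)$ has the sign of $g_v(X_0,Z_0,y)$. Hence the sign tree is correct. From now on, let $y$ be the point given by Lemma~\ref{lem:adv}, and let $\pi$ be the corresponding path of the program.

\paragraph{Part 1.} Put $\Lambda(\theta):=Z_0+\sum_k\theta_kE_k$ and $\theta^*(X):=\theta(X,Z_0,\eta_0y)$ for a small fixed $\eta_0>0$. At $X_0$ the query $\Lambda(\theta^*(X))$ follows $\pi$, and the only tests that vanish are those with $F_v\equiv0$. By continuity it follows $\pi$ for all $X$ near $X_0$. It is valid because its values $\eta_0y_i$ have positive sum.

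\paragraph{Part 2.} Given $L$, take $u$ and $J\in\Sigma_u$ from Lemma~\ref{lem:adv}. Choose $w_0$ such that $H_u(X_0,Z_0,y)w_0$ has support $J$. By the choice of $X_0$, $Z_0$ and $y$, the submatrix $H_u(X,Z_0,y)_{[m]\setminus J}$ has constant rank near $X_0$. So $w_0$ extends to an analytic vector $w(X)$ in its kernel. Put $c(X):=H_u(X,Z_0,y)w(X)$. This vector has support $J$ for all $X$ near $X_0$.

For fixed $\eta>0$, the polynomial
\[
P_\eta(M,Q):=\eta^{-2}\,\tr[Q]^2+\sum_{v\prec u}\eta^{-2e_v}f_v(M,Q)^2
\]
takes at most $5|\pi|$ nonscalar multiplications. The function $\widetilde G(X,Z,z,\eta):=P_\eta(M(X),Q(X,Z,\eta z))$ is a polynomial in $(z,\eta)$, and it equals $G_u(X,Z,z)$ at $\eta=0$. By~\eqref{eq:shift}, adding $R$ to the query amounts to adding $R$ to $Z$ and $\val_X(R)/\eta$ to $z$. The chain rule therefore gives
\[
\Gamma(X,z,\eta):=\eta\,(\nabla_QP_\eta)\big(M(X),Q(X,Z_0,\eta z)\big)=\eta\,\nabla_Z\widetilde G+\sum_{i=1}^m\frac{\partial\widetilde G}{\partial z_i}\,x_ix_i^\top,
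\]
with the right side evaluated at $Z=Z_0$. So $\Gamma$ is a polynomial in $(z,\eta)$ with coefficients analytic in $X$, and $\Gamma(X,z,0)=\sum_i(\partial G_u/\partial z_i)\,x_ix_i^\top$. It follows that
\[
\frac{\Gamma(X,y+\eta w(X),\eta)-\Gamma(X,y,\eta)}{\eta}
\]
is a polynomial in $\eta$ with constant term $N_c(X)$. This quotient is the value of
\[
\Psi_\eta(M,\theta',\theta''):=(\nabla_QP_\eta)(M,\Lambda(\theta'))-(\nabla_QP_\eta)(M,\Lambda(\theta''))
\]
at $M=M(X)$, $\theta'=\theta(X,Z_0,\eta y+\eta^2w(X))$ and $\theta''=\theta(X,Z_0,\eta y)$. By Fact~\ref{fact:bs}, $\Psi_\eta$ takes at most $30|\pi|$ nonscalar multiplications.

Finally, let $\cO'$ be a neighborhood of $X_0$ that works for Part 1 and for all of the finitely many $L$.
\end{proof}

\section{From Gram Matrices to Direct Sums of Matrix Products}\label{sec:sum}

In this section, we show that many Gram matrices cannot all be decoded cheaply from a small memory.
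\begin{itemize}
\item Section~\ref{sec:robust} shows that a direct sum of matrix products stays hard on all large subspaces.
\item Section~\ref{sec:degen} finds such a direct sum in the quadratic parts of the Gram matrices.
\end{itemize}

\subsection{Restricting a Direct Sum}\label{sec:robust}

Call a trilinear form \emph{$(r,k,s)$-cheap} if its three argument spaces have subspaces of codimensions at most $k$, $k$ and $s$ on which it has border rank at most $r$. Linear substitutions preserve this property, by taking preimages of the subspaces. Limits preserve it too: pass to a subsequence along which the orthogonal projectors onto the three subspaces converge.

The next proof moves the subspaces to Borel-fixed position, an idea used for border rank by Landsberg and Micha{\l}ek~\cite{lm17}.

\begin{lemma}\label{lem:robust}
If $B\odot\langle n,L,n\rangle$ is $(r,k,s)$-cheap with $k\le BnL/100$ and $s\le Bn^2/100$, then $r=\Omega(B\cdot\ar(\langle n,L,n\rangle))$.
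\end{lemma}
\begin{proof}
Write the form as $\sum_{j=1}^B\tr[A_jA'_jA''_j]$. It is invariant under
\[
(A_j,A'_j,A''_j)\mapsto(g_jA_jh_j^{-1},\;h_jA'_j\ell_j^{-1},\;\ell_jA''_jg_j^{-1})
\]
for invertible upper triangular matrices $g_j,h_j,\ell_j$. These form a connected solvable group. The triples of subspaces of the given dimensions on which the border rank is at most $r$ form a nonempty, invariant, Zariski closed subset of a product of Grassmannians. By Fact~\ref{fact:borel}, we may assume that each of the three subspaces is invariant.

Consider one of them. The diagonal matrices act on distinct matrix units by distinct characters, so the subspace is spanned by matrix units. If it omits the unit $(p,q)$ of block $j$, then by triangularity it omits all units $(p',q')$ of that block with $p'\ge p$ and $q'\le q$.

Call an index $p\in[N]$ \emph{central} if $p\ge N/3$ and $N-p+1\ge N/3$. At least $N/3$ indices are central. Omitting a unit with two central indices means omitting at least one ninth of its block. By the bounds on $k$ and $s$, each subspace does this in at most $9B/100$ blocks.

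So in at least $B/2$ blocks, all three subspaces contain all units with central indices. Restricting to these gives $\br(B'\odot\langle n',L',n'\rangle)\le r$ with $B'\ge B/2$, $n'\ge n/3$ and $L'\ge L/3$. Here $r\ge B'$, since the tensor has a flattening of rank at least $B'$. Facts~\ref{fact:tensor} and~\ref{fact:sch} now give $\ar(\langle n,L,n\rangle)\le27\lceil r/B'\rceil\le108\,r/B$.
\end{proof}

\subsection{Removing the Overlaps}\label{sec:degen}

We use the following parameter range, with constants that are not optimized:
\begin{equation}\label{eq:range}
10^4d\le m\le \frac{d^2}{10^4},\qquad 10^4\le B\le\frac m2,\qquad L\text{ is the power of two in }\Big(\frac m{4B},\frac m{2B}\Big].
\end{equation}

\begin{lemma}[Direct sum lemma]\label{lem:sum}
Assume~\eqref{eq:range}. Let $c_1,\ldots,c_B$ be analytic maps to $\R^m$, defined near $X_0\in\cV$, with constant supports $J_1,\ldots,J_B$. Suppose that each set $I_j:=J_j\setminus(J_1\cup\cdots\cup J_{j-1})$ has at least $L$ elements.

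For $\eta>0$, let $\cP_\eta$ be the span of $r$ products of two linear forms on $\cU$, and let $\cL_\eta$ be a space of quadratic forms of dimension at most $4Bd^2/10^4$. Suppose that the quadratic part of every entry of every $N_{c_j}$ is a limit, as $\eta\to0$, of elements of $\cP_\eta+\cL_\eta$. Then $r=\Omega(B\cdot\mu(d,L))$.
\end{lemma}
\begin{proof}
In this proof, $x_i$ and $c_{ji}$ denote values at $X_0$. Put $I_{<j}:=I_1\cup\cdots\cup I_{j-1}$. For $R_j\in\Sym$,
\begin{align*}
\langle R_j,N_{c_j}\rangle^{(2)}={}&\sum_{i\in J_j}\Big(c_{ji}\,u_i^\top R_ju_i+2c_{ji}^{(1)}(U)\,x_i^\top R_ju_i\Big)\\
&+\sum_{i\in J_j}\Big(2c_{ji}\,x_i^\top R_jx_i^{(2)}(U)+c_{ji}^{(2)}(U)\,x_i^\top R_jx_i\Big).
\end{align*}
Let $\phi_j(R_j,U)$ be the first sum. The second sum lies in the span of $\cG$ and the at most $mB$ forms $c_{ji}^{(2)}$. Add these to $\cL_\eta$. Its dimension is then at most $s:=6Bd^2/10^4$. The linear map $(R_1,\ldots,R_B)\mapsto\sum_j\phi_j(R_j,\cdot)$ is now a limit of linear maps with values in $\cP_\eta+\cL_\eta$. Each of those maps sends a subspace of codimension at most $s$ into $\cP_\eta$.

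\paragraph{Passing to a trilinear form.} Let $\cU'\subseteq\cU$ be the common kernel of the forms $c_{ji}^{(1)}$ with $i\in I_j$. The sets $I_j$ are disjoint, so $\cU'$ has codimension at most $D+m\le d^2$ in $\R^{m\times d}$. Extend the other forms $c_{ji}^{(1)}$ linearly to $\R^{m\times d}$. With $n:=\lfloor d/2\rfloor$, substitute
\[
u_i=\begin{pmatrix}a_i\\ b_i\end{pmatrix},\qquad R_j=\frac12\begin{pmatrix}0&W_j\\ W_j^\top&0\end{pmatrix},\qquad a_i,b_i\in\R^n,\quad W_j\in\R^{n\times n},
\]
padding with zeros if $d$ is odd. Write $U(a,b)$ for the resulting $U$, and write $c_{ji}^{(1)}(U(a,b))=\lambda_{ji}(a)+\lambda'_{ji}(b)$. Let $p_i$ and $p'_i$ consist of the first $n$ and the next $n$ coordinates of $x_i$. Define
\begin{align*}
\Theta(a,b,W):={}&\sum_{j}\sum_{i\in I_j}c_{ji}\,a_i^\top W_jb_i\\
&+\sum_j\sum_{i\in I_{<j}}\Big(c_{ji}\,a_i^\top W_jb_i+\lambda_{ji}(a)\,p_i^\top W_jb_i+\lambda'_{ji}(b)\,a_i^\top W_jp'_i\Big).
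\end{align*}
The conditions $U(a,0)\in\cU'$ and $U(0,b)\in\cU'$ each define a subspace of codimension at most $d^2$. On these subspaces, $\Theta$ is the part of $\sum_j\phi_j$ that is bilinear in $(a,b)$.

A linear map into $\cP_\eta$ is a combination of the $r$ products with coefficients linear in its argument. The bilinear part of each product is a sum of two products of a form in $a$ and a form in $b$. So the restriction of $\Theta$ to the two subspaces is a limit of $(2r,0,s)$-cheap forms. Hence $\Theta$ is $(2r,d^2,s)$-cheap.

\paragraph{Degeneration.} For $i\in I_j$, multiply $a_i$ and $b_i$ by $\delta^{3^{B-j}}$. Multiply $W_j$ by $\delta^{-2\cdot3^{B-j}}$, and leave all other variables unchanged. The first line of $\Theta$ does not change. Every monomial of the second line contains an entry of some $W_j$ and an entry of $a_i$ or $b_i$ with $i\in I_{<j}$. So its exponent of $\delta$ is at least $3^{B-j+1}-2\cdot3^{B-j}>0$. Letting $\delta\to0$ shows that the first line is $(2r,d^2,s)$-cheap.

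Keep $L$ indices from each $I_j$ and absorb the nonzero constants $c_{ji}$ into the $a_i$. This turns the first line into $B\odot\langle n,L,n\rangle$. Since $n\ge d/3$ and $BL\ge m/4$, we have $d^2\le BnL/100$ and $s\le Bn^2/100$. Lemma~\ref{lem:robust} and Fact~\ref{fact:tensor} finish the proof.
\end{proof}

\section{Lower Bounds for Positive Inner Product Search}\label{sec:main}

In this section, we assemble the lower bounds.
\begin{itemize}
\item Section~\ref{sec:static} proves the trade-off between space and query time.
\item Section~\ref{sec:online} bounds the total time, and with it the initialization and update times.
\end{itemize}
Throughout, $C$ is a large absolute constant, $d\ge C$ and $m\ge Cd$.

Put $m_0:=\lfloor\mb/10^4\rfloor$. Padding with zero vectors preserves isotropy, and a zero vector is never a correct answer. So a solution for $m$ vectors gives one for $m_0$ vectors, after relabeling the leaves that name a padded vector. In the next two proofs we therefore replace $m$ by $m_0=\Theta(\mb)$, which satisfies the first condition of~\eqref{eq:range}.

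\subsection{Space versus Query Time}\label{sec:static}

\begin{theorem}[Formal version of Theorem~\ref{thm:static_intro}]\label{thm:static}
Let $d\ge C$, $m\ge Cd$ and $S\ge\mb d$. A deterministic data structure with space $S$ that is correct on all isotropic datasets has query time
\[
T=\Omega\big(d^2\log(\mb/d)+\mu(d,\lceil\mb d^2/S\rceil)\big).
\]
\end{theorem}
\begin{proof}
For each program in the family, the pairs $(X,M)\in\cV^*\times\R^S$ for which it is correct form a semialgebraic set. The projections of these countably many sets cover $\cV^*$. By Fact~\ref{fact:sa}, one program is correct on the graph of an analytic map $M$, defined on a nonempty open set $\cO\subseteq\cV^*$. So Lemma~\ref{lem:decode} applies.

\paragraph{The first term.} Use the lemma once, with $J_0=\emptyset$. Let $L_1$ be the power of two in $[d,2d)$. Take the scales $L_k=4^{k-1}L_1\le m$ for $k=1,\ldots,K$, where $K\ge\log_4(m/2d)\ge2$. We obtain maps $c_k$ with supports $J_k$ satisfying $L_k\le|J_k|<2L_k$, and all $N_{c_k}$ are decodable along the same path. Moreover,
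\[
|J_k\setminus(J_1\cup\cdots\cup J_{k-1})|\ge L_k-\tfrac23(L_k-L_1)\ge d.
\]

Fix $X_0\in\cO'$, and let $\rho$ be the rank of the differential of $(N_{c_1},\ldots,N_{c_K})$ at $X_0$. The path reads at most $2T$ memory entries. So this differential is a limit of linear maps of rank at most $2T+2mK$, and $\rho\le2T+2mK$.

For a lower bound on $\rho$, consider the linear map
\[
U\mapsto\Big(\sum_ic_{ki}\,(x_iu_i^\top+u_ix_i^\top)\Big)_{k\in[K]}
\]
from $\R^{m\times d}$ to $\Sym^K$, with $c_{ki}$ and $x_i$ evaluated at $X_0$. This map is onto. Indeed, the vectors $x_i$ whose indices first appear in $J_k$ span $\R^d$. So their $u_i$ can give the $k$-th component any value without changing earlier components.

Restricting to $\cU$ lowers the rank by at most $D$. The remaining terms $\sum_ic_{ki}^{(1)}(U)x_ix_i^\top$ of the differential form a map of rank at most $mK$. Thus $\rho\ge(K-1)D-mK$. Since $m\le D/12$,
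\[
2T\ge(K-1)D-3mK\ge KD/4=\Omega(d^2\log(\mb/d)).
\]

\paragraph{The second term.} Put $B:=\lceil10^4S/d^2\rceil\ge10^4$. If $B>m/2$, then $\mb d^2/S=O(1)$, and the second term is $O(d^2)$, so the first term covers it. Otherwise take $L$ as in~\eqref{eq:range}.

Apply Lemma~\ref{lem:decode} $B$ times at scale $L$. Each application uses the open set produced by the previous one and takes $J_0$ to be the union of the supports found so far. This is allowed because $|J_0|\le2L(B-1)\le m-2L$. We obtain maps $c_1,\ldots,c_B$ with supports as in Lemma~\ref{lem:sum}.

Fix $X_0$ in the last open set and apply Fact~\ref{fact:quad} to the $B$ decoders together. They contribute at most $30BT$ products, which span $\cP_\eta$. Their inputs are the $S$ memory entries and $2mB$ further functions, whose quadratic parts span $\cL_\eta$. We have $S+2mB\le3Bd^2/10^4$. So Lemma~\ref{lem:sum} gives $30BT=\Omega(B\cdot\mu(d,L))$. Since $\lceil\mb d^2/S\rceil=O(L)$, Fact~\ref{fact:tensor} gives the second term.
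\end{proof}

\subsection{Total Time, Initialization and Updates}\label{sec:online}

\begin{theorem}[Formal version of Theorem~\ref{thm:online_intro}]\label{thm:online}
Let $d\ge C$, $m\ge Cd$ and $C\le q\le\mb$. Consider a deterministic online algorithm that is correct for all isotropic datasets and all sequences of $q$ valid queries. On some such input, its cost is $\Omega(q\cdot\mu(d,\lceil\mb/q\rceil))$. In particular, for $m\ge d^2$ and $q=\Theta(d)$, its cost is $\Omega(d^{\omega+1})$.
\end{theorem}
\begin{proof}
Put $B:=\min\{q,\lfloor m/2\rfloor\}=\Theta(q)$ and take $L$ as in~\eqref{eq:range}. Some path of the initial program is followed on a nonempty open subset of $\cV^*$. On this subset, the memory is an analytic function of $X$.

For $j=1,\ldots,B$, apply Lemma~\ref{lem:decode} to the current query program, memory and open set, with $J_0$ the union of the supports found so far. Part 2 at scale $L$ gives $c_j$. Then ask the query $\Lambda_j(\theta_j^*(X))$ from Part 1. On the new open set, this query follows one fixed path $\pi_j$. So the next query program is fixed there, and the enlarged memory is again analytic.

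Fix $X_0$ in the last open set, and let $\tau\ge\sum_j|\pi_j|$ be the cost of the execution so far. All memory entries are computed from $X$ and $\theta_1^*,\ldots,\theta_B^*$ with at most $\tau$ nonscalar operations. The decoders use at most $30\tau$ more, and $2mB$ further inputs. By Fact~\ref{fact:quad}, Lemma~\ref{lem:sum} applies with $r=31\tau$ and $\dim\cL_\eta\le D+3mB\le4Bd^2/10^4$. Hence $\tau=\Omega(B\cdot\mu(d,L))$. The theorem follows because $\lceil\mb/q\rceil=O(L)$.
\end{proof}

An \emph{update} replaces one stored vector by a new one. Amortized update time is measured over sequences that start from the all-zero dataset.

\begin{corollary}\label{cor:init}
Fix $1<\kappa\le2$ and let $m=\lfloor d^\kappa\rfloor$. A deterministic exact-arithmetic solution of Task~\ref{task} with query time at most $d^{\omega+o(1)}$ has initialization time at least $md^{\omega-1-o(1)}$. If it supports updates, its amortized update time is at least $d^{\omega-1-o(1)}$.
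\end{corollary}
\begin{proof}
Fix $0<\delta<\kappa-1$ and take $q=\lfloor m/d^{1+\delta}\rfloor$. By Theorem~\ref{thm:online} and Fact~\ref{fact:tensor}, the total cost on some input is $\Omega(q\,d^{\omega+2\delta/3})$. The queries account for a vanishing fraction of this. So initialization costs $\Omega(q\,d^\omega)=\Omega(md^{\omega-1-\delta})$.

The state for the all-zero dataset consists of constants, and $m$ updates load any dataset into it. So the same bound holds for the total cost of these $m$ updates. Finally, $\delta$ can be taken arbitrarily small.
\end{proof}

\section{Matching and Improved Data Structures}\label{sec:upper}

In this section, we give the upper bounds, for $m\ge d$. They combine the tree of~\cite{sxz22} with known tools.
\begin{itemize}
\item Section~\ref{sec:det} varies the leaf size and buffers the updates.
\item Section~\ref{sec:rand} shortens the descent with randomness.
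\end{itemize}
By Carath\'eodory's theorem for cones, $\sum_ix_ix_i^\top$ is a positive combination of at most $D$ of its terms. Keeping only those vectors, suitably rescaled, preserves the set of valid queries, and answers remain correct. So when preprocessing time is not counted, we may assume that there are at most $\mb$ vectors.

\subsection{Deterministic Search Trees}\label{sec:det}

\begin{theorem}\label{thm:upper}
Task~\ref{task} has deterministic exact-arithmetic solutions with the following guarantees.
\begin{itemize}
\item {\bf Part 1.} For $1\le L\le m$: initialization time $O(\frac mL\Tmat(d,L,d))$ and query time $O(d^2\log\frac mL+\Tmat(d,L,d))$.
\item {\bf Part 2.} For $1\le L\le d$: space $O(\mb d^2/L)$ and query time $O(d^2\log\frac{\mb}L+\Tmat(d,L,d))$.
\item {\bf Part 3.} Space $O(md)$, query time $O(\Tmat(d,d,d)\log m)$ and amortized update time $O(d^{-1}\Tmat(d,d,d)\log m)$.
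\end{itemize}
\end{theorem}
\begin{proof}
{\bf Part 1.} Build a balanced binary tree with at most $L$ vectors in each of $\lceil m/L\rceil$ leaves. Each node stores the sum of $x_ix_i^\top$ below it, which takes one product per leaf and one matrix addition per internal node. A query repeatedly moves to a child whose matrix has positive inner product with $Q$. At the leaf, one product and $O(Ld)$ more operations give all values $x_i^\top Qx_i$.

{\bf Part 2.} Apply Part 1 after the Carath\'eodory reduction. The space is $O(\mb d^2/L+\mb d)$.

{\bf Part 3.} Take $L=d$ and give each node a buffer, in the style of~\cite{a03}. An update changes its leaf. It also appends the old vector with sign $-$ and the new vector with sign $+$ to every buffer on the path to that leaf. Once a buffer holds at least $d$ vectors, we add their signed outer products to the stored matrix, using $O(1)$ square products, and empty it. A query accounts for a buffer with $O(1)$ square products as well.
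\end{proof}

For $L\le d^2$ we have $\Tmat(d,L,d)\le\mu(d,L)\,d^{o(1)}$. So Part 2 matches Theorem~\ref{thm:static} up to a constant factor in space and $d^{o(1)}$ in time. For $m\le d^2$, Part 1 with $L=\lceil m/q\rceil$ matches Theorem~\ref{thm:online} up to $d^{o(1)}$, and Part 3 matches the update bound of Corollary~\ref{cor:init}.

\subsection{Faster Descent via Randomization}\label{sec:rand}

We make one positive coordinate dominant by precision sampling~\cite{ako11}. We then locate it with the adaptive scheme of~\cite{ipw11}, all of whose possible measurements are stored in advance.

\begin{theorem}[Formal version of Theorem~\ref{thm:rand_intro}]\label{thm:rand}
There is a randomized exact-arithmetic data structure with space $O(\mb d^2)$ and query time $O(d^2\log\log d)$ that always returns either a correct index or $\mathsf{fail}$. For each valid query chosen independently of its randomness, it fails with probability at most $1/3$.
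\end{theorem}
\begin{proof}
After the Carath\'eodory reduction we may assume $m\le d^2$. Put $p_0=1$, $b_k=\lceil2p_{k-1}^{1/4}\rceil$ and $p_k=p_{k-1}b_k$. Let $K=O(\log\log d)$ be the first index with $p_K\ge4m$. For each $i$, draw independent uniform variables $t_i\in(0,1]$, $\sigma_i\in\{\pm1\}$ and $h_k(i)\in[b_k]$ for $k\in[K]$. Call $(h_1(i),\ldots,h_K(i))$ the \emph{address} of $i$.

For each $k\in[K]$ and each address prefix of length $k-1$, let $A$ be the set of indices with that prefix, and store
\[
\sum_{i\in A}\frac{\sigma_i}{t_i}\,x_ix_i^\top\qquad\text{and}\qquad\sum_{i\in A}h_k(i)\,\frac{\sigma_i}{t_i}\,x_ix_i^\top.
\]
There are fewer than $8m$ prefixes. Also store the dataset and a sorted list of the addresses.

A query starts from the empty prefix. It computes the inner products $\alpha$ and $\beta$ of $Q$ with the two stored matrices, and appends the element of $[b_k]$ nearest to $\beta/\alpha$. It fails if $\alpha=0$. After $K$ steps it looks up an index with the resulting address. It returns that index if $x_i^\top Qx_i>0$, and fails otherwise. The roundings and the lookup take $O(\log m)$ comparisons in total, so the time is $O(d^2K)$.

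\paragraph{Isolating a positive coordinate.} Scale $y=\val_X(Q)$ so that $\|y\|_1=1$. Its positive coordinates then sum to more than $1/2$. Put $z_i=\sigma_iy_i/t_i$, and let $\gamma>4$ be a large constant. For $y_i>0$, let $\mathcal E_i$ be the event that $t_i\le y_i/\gamma$ and $\sum_{j\ne i}z_j^2\le16$. These events are disjoint and depend only on $t$.

With probability at least $3/4$, we have $t_j\ge|y_j|/4$ for all $j\ne i$. Also $\E[z_j^2\,\mathbf 1\{t_j\ge|y_j|/4\}]\le4|y_j|$. Markov's inequality and independence give $\Pr[\mathcal E_i]\ge y_i/(2\gamma)$. So some $\mathcal E_i$ occurs with probability at least $1/(4\gamma)$.

\paragraph{Finding it.} Fix $t$ for which $\mathcal E_i$ holds, so that $|z_i|\ge\gamma$. At the length $k-1$ prefix of the address of $i$,
\[
\E[(\alpha-z_i)^2]\le\frac{16}{p_{k-1}},\qquad \E[(\beta-h_k(i)\alpha)^2]\le\frac{16\,b_k^2}{p_{k-1}}.
\]
The digit $h_k(i)$ is chosen whenever $|\alpha-z_i|\le\gamma/2$ and $|\beta-h_k(i)\alpha|<\gamma/4$. By Chebyshev's inequality, this fails with probability $O(\gamma^{-2}p_{k-1}^{-1/2})$. Since $p_k\ge2^k$, these probabilities sum to at most $1/4$ when $\gamma$ is large. Another index shares the address of $i$ with probability at most $m/p_K\le1/4$.

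So the query succeeds with probability at least $1/(8\gamma)$. A constant number of independent copies raises this to $2/3$.
\end{proof}

\end{document}
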